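# Rate Limits of Modulo ADC Arrays for Jointly Stationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Correlated analog signals can be digitized by an array of $K$ modulo analog-to-digital converters, leaving the decoder to exploit the correlation. The known decoder, which predicts in time and applies integer forcing in space, can require nearly $K$ times the Berger–Tung rate. This paper studies the limits of such arrays, for dithered converters and any jointly stationary Gaussian input with a spectral density known to the decoder. The achievability results assume the usual initialization and include the overload backoff already used for a single converter. First, suppose each converter is preceded by a sufficiently long cascade of one fixed first-order all-pass section. Then delays and linear prediction at the decoder approach every point of the Berger–Tung region for the additive white test channel, with no integer-forcing loss. Second, without analog filters, an explicit arithmetic invariant of the spectrum determines the smallest common rate to within $\frac12\log K+1.7$ bits, apart from the backoff. The lower bound holds for every decoder, and the upper bound follows from a lattice reduction theorem for stationary processes. Finally, for most choices of sensor gains, this invariant exceeds the symmetric Berger–Tung rate by only $O(\log K)$ bits.

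## I. Introduction

A receiver with many sensors needs many analog-to-digital converters (ADCs), and the cost of each grows with the number of raw bits it produces. When the sensors observe only a few underlying signals, most of these bits are redundant. Distributed source coding can remove the redundancy, but only after the bits have been produced.

A modulo ADC keeps just the $R$ least significant bits of each quantized sample. The decoder restores the others from the statistics of the input. Ordentlich, Tabak, Hanumolu, Singer and Wornell [1] showed that for one stationary Gaussian input, linear prediction does this at essentially the information-theoretic rate. The remaining cost is a backoff $\delta$, about two bits in their examples, that keeps overload rare.

For an array of $K$ converters the answer in [1] is incomplete. Its decoder predicts the current vector from the past and unwraps the prediction error by integer forcing. This incurs a further loss that depends on the input, and the loss can cancel the entire benefit of the array. Consider the example that motivates the array architecture in [1], where the sensors observe delayed copies of one unit-variance white process. At distortion $D$, the Berger–Tung rate is $\frac1{2K}\log(1+K/D)$ bits per sensor. The decoder of [1] needs $\frac12\log(1+1/D)$ bits, as if the sensors were independent.

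This raises two questions. Can a simple analog front end, not matched to the input, remove the loss? And without such a front end, what can the best decoder achieve?

### A. Our Contributions

We consider dithered converters and any jointly stationary Gaussian input that has a power spectral density (PSD), known to the decoder. The PSD may be singular. As in [1], the decoder is initialized with a fixed number of unfolded samples, and achievable rates include the backoff $\delta$.

*1) Removing the integer-forcing loss:* Place $k\ell$ copies of a fixed first-order all-pass section before the $k$th converter. Theorem 1 shows that for every input, as $\ell$ grows, the array approaches every point of the Berger–Tung region for the additive white test channel. The sensors do not cooperate. The decoder unwraps the samples one at a time, using only delays and linear prediction. For inputs with finite memory, it suffices that $\ell$ be polynomial in $K$, the memory, the logarithm of the peak signal-to-distortion ratio, and the inverse of the gap.

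*2) The limit of the unmodified array:* We define an arithmetic invariant $\mu$ of the PSD. Theorem 3 shows that with a common rate $R$ and no analog filters, every decoder fails on long records if
$$R<\mu-\tfrac12\log K-1.7,$$
whereas a sample-by-sample decoder works if
$$R>\mu+\tfrac12\log K+\delta .$$
The constants do not depend on the resolution or the memory. The main step is Theorem 2: an integer filter with finite impulse response (FIR) and an FIR inverse reduces the problem to a single $K$-dimensional lattice, with arbitrarily small loss in $\mu$.

*3) Generic gains:* Theorem 4 shows that for each input, with probability $1-\eta$ over random fixed gains in $[1,2]$, the invariant $\mu$ exceeds the symmetric Berger–Tung rate by at most $\log(13K^{3/2}/\eta)$.

### B. Related Work

Modulo quantization goes back to [2]. Integer-forcing source coding was introduced in [3] for memoryless vectors. Its gap to the Berger–Tung benchmark was bounded in probability in [4], under a random orthonormal transformation that mixes the sensors. In channel coding, joint space-time precoding gives a constant gap [5]. Memoryless mixing before modulo sampling is also studied in [6]. These works do not treat stationary inputs with memory. The blind converter of [7] does, and it builds on the decoder of [1].

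Several of our ingredients are known. Successive integer forcing and its use of Korkine–Zolotarev bases are from [8], [9]. Scalar integer filters were used for equalization in [10], and per-user decision delays in [11]. Averaging over decoding orders underlies diagonal layering [12], generalized time sharing [13] and distributed rate splitting [14]. In Theorem 1 the averaging takes place across frequency, and it is carried out by the Szegő formula without any code.

Theorem 2 uses the submodularity of lattice covolumes, as in the Stuhler–Grayson theory of semistability [15]. Its algorithm is analogous to Langton's semistable reduction by elementary modifications [16]. The new point is that the algorithm terminates for every PSD, at a threshold given by an explicit integral formula.

### C. Organization

Section II gives the model, a sequential decoder and a converse. Section III treats all-pass front ends. Section IV treats arrays without analog filters. Section V concludes.

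## II. Preliminaries on Modulo ADC Arrays

Logarithms are to base 2 and $[K]=\{1,\dots,K\}$. The unit delay is denoted by $t$ and is evaluated at $t=e^{-j\omega}$. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ and $\|f\|_2=\langle|f|^2\rangle^{1/2}$. The principal submatrix of $S$ indexed by $J$ is $S_J$, with $\det S_\emptyset=1$.

Let $\{\mathbf X_n\}$ be a zero-mean stationary Gaussian process in $\mathbb R^K$ with an integrable PSD matrix $S_X$. With subtractive dither, and after removing a known offset, the $k$th converter outputs [1, Sec. II]
$$Y_n^k=[V_n^k]\bmod 2^{R_k},\qquad V_n^k=\alpha X_n^k+Z_n^k .$$
Here $2^{R_k}$ is an integer, and the $Z_n^k$ are iid uniform on $[-\frac12,\frac12]$ and independent of the input. The dither is determined by the fractional part of $Y_n^k$, so it carries no further information. Put $D=1/(12\alpha^2)$. The process $\sqrt{12}\,\mathbf V_n$ has PSD
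$$S=\mathbf I+S_X/D\succeq \mathbf I .$$

The decoder observes $\mathbf Y_1,\dots,\mathbf Y_T$ and must output $\mathbf V_1,\dots,\mathbf V_T$. It is given $\mathbf V_n$ at the first and last $n_0$ times. The first values are the initialization of [1], and the last ones account for a decoding lag. In our achievability results $n_0$ does not depend on $T$, while the converse allows $n_0=o(T)$. Let $P_e$ be the probability that any output is wrong. Conditioned on success, $V_n^k/\alpha$ estimates $X_n^k$ with mean squared error at most $D/(1-P_e)$.

For $I\subseteq[K]$ define
$$\beta_\omega(I)=\frac12\log\frac{\det S(\omega)}{\det S_{I^c}(\omega)},\qquad \beta(I)=\langle\beta_\omega(I)\rangle .$$
Since $S\succeq\mathbf I$, we have $0\le\beta_\omega(I)\le\frac12\log\det S(\omega)$. The *Berger–Tung region*, for the test channel that adds white Gaussian noise of variance $D$, is
$$\mathcal R_{\rm BT}=\Big\{r\in\mathbb R^K:\ \sum_{k\in I}r_k\ge\beta(I)\ \text{ for all } I\Big\}.$$
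Its smallest symmetric rate is $R_{\rm BT}=\max_{I\neq\emptyset}\beta(I)/|I|$. The constraint for $I=[K]$ is the benchmark of [1], [3]. When $\log\det S_X$ is integrable, that constraint approaches the Shannon lower bound as $D\to0$.

We use the following facts from linear prediction [17]. Let $\Psi$ be a PSD matrix with $\log\det\Psi$ integrable. Then $\Psi=GG^*$ with $G(t)$ outer. The finite-order prediction error covariances decrease to the innovation covariance $G(0)G(0)^*$, whose log-determinant is $\langle\log\det\Psi\rangle$. Consequently, the covariance $\Gamma_n$ of $n$ consecutive vectors satisfies
$$n\langle\log\det\Psi\rangle\le\log\det\Gamma_n\le n\langle\log\det\Psi\rangle+o(n).\tag{1}$$
Conditional variances below always refer to linear estimation.

### A. A Sequential Decoder

Call $A\in\mathbb Z[t]^{K\times K}$ *unimodular* if $\det A$ is a power of $t$, up to sign. Its inverse is then an integer FIR filter. If the rates $R_k$ are unequal, we allow only diagonal matrices of delays. Let $\mathbf U_n=A(t)\mathbf V_n$.

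***Inputs:*** $\{\mathbf Y_n\}$, the boundary values, $S$, $A$, and a prediction order $p$.

***Output:*** Estimates of $\{\mathbf V_n\}$.

***Algorithm:***

1. Apply $A(t)$ to $\{\mathbf Y_n\}$ and reduce, obtaining $[U_n^k]\bmod 2^{R_k}$.
2. For each $n$, and for $k=1,\dots,K$, linearly predict $U_n^k$ from the decoded $\mathbf U_{n-1},\dots,\mathbf U_{n-p}$ and $U_n^1,\dots,U_n^{k-1}$. Output the number with the correct residue that is closest to the prediction.
3. Apply $A(t)^{-1}$.

Let $\Sigma_A$ be the innovation covariance of $\sqrt{12}\,\mathbf U_n$. Let $2^{2\rho_k(A)}$ be the variance of $\sqrt{12}\,U_n^k$ given the infinite past and $U_n^1,\dots,U_n^{k-1}$.

**Proposition 1.** *If $R_k>\rho_k(A)+\delta$ for all $k$, there are finite $p$ and $n_0$ such that, for every $T$,*
$$P_e\le 2KT\exp\left\{-\tfrac32\,2^{2\delta}\right\}.\tag{2}$$

**Proof.** This is the argument of [1, Prop. 1]. For large $p$, the prediction error computed from the true samples has variance $\sigma^2\le2^{2(R_k-\delta)}/12$. It is a linear combination of independent Gaussian and uniform variables. By [1, Lemma 1], its magnitude reaches $2^{R_k}/2$ with probability at most $2\exp\{-2^{2R_k}/(8\sigma^2)\}$. If none of these at most $KT$ events occurs, all decisions are correct by induction. ∎

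### B. A Converse for Arbitrary Decoders

Let $\mathcal Z=\mathbb Z[t,t^{-1}]$ and $\Delta=\mathrm{diag}(2^{R_k})$. For $1\le d\le K$, let $\mathcal B_d$ be the set of $K\times d$ matrices over $\mathcal Z$ of rank $d$. Each column of such a matrix describes a pattern of unwrapping errors.

Jensen's formula gives $\langle\log|q|\rangle\ge0$ for every nonzero $q\in\mathcal Z$. Applying this to a nonzero maximal minor of $B\in\mathcal B_d$ gives
$$-d\,\langle\log\operatorname{tr}S\rangle\le\langle\log\det(B^*S^{-1}B)\rangle<\infty.\tag{3}$$

**Proposition 2.** *Suppose that some $B\in\mathcal B_d$ satisfies*
$$\frac1{2d}\big\langle\log\det(B^*\Delta S^{-1}\Delta B)\big\rangle<-\frac12\log K-1.7 .$$
*If $n_0=o(T)$, the success probability of every decoder is exponentially small in $T$.*

**Proof.** We may assume the decoder is deterministic. Write the record as $\sqrt{12}\,\mathbf V=F\xi$, where $\xi$ consists of $KT$ standard Gaussian and $KT$ unit-variance uniform variables, all independent. Let $\Gamma=FF^{\mathsf T}$.

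Regard the columns of $\sqrt{12}\,\Delta B$ as finitely supported sequences. Let the columns of $L$ be those of their time shifts that are supported in $(n_0,T-n_0]$. They are linearly independent, and there are $N=dT-o(T)$ of them. Put $L'=F^{\mathsf T}\Gamma^{-1}L$, so that
$$FL'=L,\qquad L'^{\mathsf T}L'=L^{\mathsf T}\Gamma^{-1}L .$$
Adding a nonzero point of $L'\mathbb Z^N$ to $\xi$ changes $\mathbf V$ without changing the decoder's input. Hence the set of $\xi$ on which the decoder succeeds meets each coset of $L'\mathbb Z^N$ at most once.

A centered Gaussian is a mixture of centered uniform distributions. We can therefore introduce independent widths $w_i$ such that, given them, $\xi$ is uniform on a centered box with sides $w_i$. Here $\mathbb E[1/w_i]$ is the density of $\xi_i$ at zero, which is at most $(2\pi)^{-1/2}$.

Within the box, the volume of the success set is at most the covolume of $L'\mathbb Z^N$ times the volume of the projection of the box orthogonally to $L'$. By the zonotope volume formula [18], this product equals
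$$\sum_{|J|=N}|\det L'[J]|\prod_{i\notin J}w_i ,$$
where $L'[J]$ consists of the rows in $J$. Divide by $\prod_i w_i$ and average over the widths. Cauchy–Schwarz and Cauchy–Binet then give
$$1-P_e\le(2\pi)^{-N/2}\binom{2KT}{N}^{1/2}\det(L^{\mathsf T}\Gamma^{-1}L)^{1/2}.$$

For a sequence $b$ supported in the record, with transform $\hat b$,
$$b^{\mathsf T}\Gamma^{-1}b=\sup_x\,(2x^{\mathsf T}b-x^{\mathsf T}\Gamma x)\le\langle\hat b^*S^{-1}\hat b\rangle .$$
Discarding $O(1)$ columns at the outset, we may assume that all columns of $B$ use the same consecutive shifts. Then $L^{\mathsf T}\Gamma^{-1}L$ is dominated by a block Toeplitz matrix with symbol $12B^*\Delta S^{-1}\Delta B$. By (1) and $\binom{2KT}{N}\le(2eKT/N)^N$,
$$\frac1N\log(1-P_e)\le\frac12\log\frac{12eK}{\pi d}+\frac1{2d}\big\langle\log\det(B^*\Delta S^{-1}\Delta B)\big\rangle+o(1).$$
Finally, $\frac12\log(12e/\pi)<1.7$. ∎

Taking $B$ to be the columns of the identity indexed by $I$ shows that reliable unwrapping requires
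$$\sum_{k\in I}R_k\ge\beta(I)-|I|\left(\tfrac12\log K+1.7\right).\tag{4}$$

## III. Modulo ADCs with All-Pass Front Ends

Consider the causal, stable all-pass section
$$\Phi(t)=\frac{2t-1}{2-t}.$$
Its group delay is
$$\tau(\omega)=\frac3{5-4\cos\omega},$$
which is even and strictly decreasing on $[0,\pi]$.

***Analog-to-digital conversion:*** Sensor $k$ filters its input by $\Phi^{k\ell}$ and applies a modulo ADC.

***Decoding:*** Run the algorithm of Section II-A for the filtered input, with $A=\mathrm{diag}(t^{d_1},\dots,t^{d_K})$.

***Final post-processing:*** Undo the filters digitally. Because they are all-pass, the quantization error remains white with variance $D$, apart from exponentially decaying edge effects.

The filters do not change the principal minors of $S$, so they change neither $\mathcal R_{\rm BT}$ nor the bound (4). Their role is to make the sensors arrive in different orders at different frequencies. The digital delays $d_k$ decide which frequencies receive each order.

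**Theorem 1.** *For every $S$ and $0<\epsilon\le1$ there is an $\ell_0$ with the following property. For every $\ell\ge\ell_0$ and every $r\in\mathcal R_{\rm BT}$, there are delays $d_k\ge0$ for which the filtered input satisfies*
$$\rho_k(A)\le r_k+\epsilon,\qquad k=1,\dots,K .$$
*In particular, (2) holds whenever $R_k>r_k+\epsilon+\delta$ for all $k$.*

*If the entries of $S$ are trigonometric polynomials of degree at most $m$, and $S\preceq\kappa\mathbf I$ with $\kappa\ge2$, one may take*
$$\ell_0=C\left(\frac{K^2(m+1)\log\kappa}{\epsilon}\right)^4\tag{5}$$
*for an absolute constant $C$.*

We first choose the orders. For $x\in[0,\infty)^K$, put
$$y_k(\omega)=k\tau(\omega)+x_k,\qquad J_k(\omega)=\{l:\ y_l(\omega)<y_k(\omega)\},$$
$$s_k(\omega)=\frac{\det S_{J_k\cup\{k\}}}{\det S_{J_k}}\ge1 .$$
Thus $s_k$ is the conditional PSD of sensor $k$ given the sensors that precede it at that frequency.

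**Lemma 1.** *For every $r\in\mathcal R_{\rm BT}$ and $\epsilon>0$, there is an $x\in[0,\infty)^K$ with $\frac12\langle\log s_k\rangle\le r_k+\epsilon$ for all $k$.*

**Proof.** Define
$$\psi(x)=\Big\langle\int_0^\infty\beta_\omega(\{k:\ y_k(\omega)>u\})\,du\Big\rangle .$$
The inner integral is Lipschitz in each $y_k$, with the integrable constant $\frac12\log\det S(\omega)$. When the $y_l$ are distinct, its derivative in $y_k$ is $\frac12\log s_k(\omega)$. For any $x$, ties occur at only finitely many frequencies. By dominated convergence, the right partial derivative of $\psi$ in $x_k$ is $\frac12\langle\log s_k\rangle$ at every $x$.

Replacing $y_k$ by $x_k$ changes $\psi$ by a bounded amount. Hence
$$\psi(x)\le O(1)+\int_0^\infty\beta(\{k:\ x_k>u\})\,du\le O(1)+\sum_kr_kx_k .$$
It follows that $\psi(x)-\sum_k(r_k+\epsilon)x_k$ attains its maximum on $[0,\infty)^K$. At a maximizer, all right partial derivatives are nonpositive. ∎

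Fix $x$, and set $d_k=\lfloor\ell x_k\rfloor$ and $\Theta_k=\Phi^{k\ell}t^{d_k}=e^{-j\theta_k}$. Then
$$\ell y_k-1<\theta_k'\le\ell y_k ,$$
and $\sqrt{12}\,\mathbf U_n$ has PSD $\Theta S\Theta^*$, where $\Theta=\mathrm{diag}(\Theta_k)$.

Fix $k$. Let $c(\omega)$ be the row vector of Wiener coefficients: it equals $(S_{kl})_{l\in J_k}S_{J_k}^{-1}$ on $J_k(\omega)$ and is zero elsewhere. With $\|a\|_S^2=aSa^*$ and $e_k$ the $k$th unit row vector, we have $\|e_k-c\|_S^2=s_k$. Since $S\succeq\mathbf I$, this gives $|c|^2\le s_k\le S_{kk}$, so $c\in L^2$.

The ideal filter from stream $l$ to stream $k$ is
$$F_l=c_l\,\Theta_k/\Theta_l .$$
For $f\in L^2$, let $f^-$ be the part of its Fourier series with powers $t^{-n}$, $n\ge0$. This is the part that a strictly causal filter cannot implement.

**Lemma 2.** *For every measurable window $0\le\chi(\omega)\le1$,*
$$\rho_k(A)\le\tfrac12\langle\log s_k\rangle+\tfrac12\big\langle\log\big(1+(1-\chi)^2S_{kk}\big)\big\rangle+2\langle\operatorname{tr}S\rangle^{1/2}\sum_l\|(\chi F_l)^-\|_2 .\tag{6}$$

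**Proof.** Take polynomials $f_l(t)$ without constant term, and let
$$E_n=\sqrt{12}\,\Big(U_n^k-\sum_lf_l(t)U_n^l\Big).$$
Complex coefficients are allowed, since they cannot improve the prediction of a real process. The innovation of the scalar process $E_n$ is an error in predicting $\sqrt{12}\,U_n^k$ from the past of $\mathbf U$. Therefore $\rho_k(A)\le\frac12\langle\log S_E\rangle$, where $S_E$ is the PSD of $E_n$.

By the triangle inequality,
$$\sqrt{S_E}\le\|e_k-\chi c\|_S+\sqrt{\operatorname{tr}S}\,\sum_l|\chi F_l-f_l| .$$
By the orthogonality principle,
$$1\le\|e_k-\chi c\|_S^2=s_k+(1-\chi)^2(S_{kk}-s_k)\le s_k\big(1+(1-\chi)^2S_{kk}\big).$$
Use $\log(a+b)\le\log a+2b$ for $a\ge1$, $b\ge0$, and then Cauchy–Schwarz. Finally, let $f_l$ tend in $L^2$ to the strictly causal part of $\chi F_l$. ∎

**Proof of Theorem 1.** *General PSD.* We may truncate each $r_k$ at $\beta([K])$ and round it up to a multiple of $\epsilon/4$ without leaving $\mathcal R_{\rm BT}$. This leaves finitely many vectors, so it suffices to treat one. Choose $x$ by Lemma 1 with tolerance $\epsilon/4$, and take $\chi=1$ in (6). It remains to show that $\|F_l^-\|_2\to0$ as $\ell\to\infty$.

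The function $c_l$ does not depend on $\ell$, and it vanishes outside the open set $\{y_l<y_k\}$. The map $c_l\mapsto F_l^-$ is a contraction in $L^2$. We may therefore assume that $c_l$ is smooth, with compact support in that set.

On this support, $\theta=\theta_k-\theta_l$ satisfies $\theta'\ge\eta\ell$ for some $\eta>0$ and all large $\ell$, and $\theta''=O(\ell)$. The coefficient of $t^{-n}$ in $F_l$ is $\langle c_le^{-j(\theta+n\omega)}\rangle$. One integration by parts bounds it by $O(1/(\ell+n))$, uniformly in $n\ge0$. Hence $\|F_l^-\|_2^2=O(1/\ell)$.

*The bound (5).* Choose $x$ by Lemma 1 with tolerance $\epsilon/2$. We construct a window that removes the frequencies at which $F_l$ is irregular. The constants $C,c_0,c_1,\dots$ below are absolute and positive.

Sensor $k$ ties with another sensor at no more than $2(K-1)$ frequencies. Away from these, $J_k$ takes at most $K$ values $J$. For each of them, $q_J=\det S_J$ is a trigonometric polynomial with at most $2Km$ complex zeros modulo $2\pi$. Let $\Omega$ consist of $0$, $\pi$, the ties, and the real parts of all these zeros. Then
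$$|\Omega|\le2K^2(m+1).$$

Let $0<w\le0.1$. The frequencies at distance at least $2w$ from $\Omega$ form at most $|\Omega|$ intervals. Fix one such interval $\mathcal I$, on which $J_k=J$, and fix $l\in J$.

First, we bound $c_l$ off the real axis. By Cramer's rule, $c_l$ is, up to sign, a minor of $S$ divided by $q_J$. The minor has degree at most $Km$ and is bounded by $\kappa^K$ on the real line. It is therefore bounded by $\kappa^Ke^{Km}$ for $|\operatorname{Im}\omega|\le1$. The denominator is a constant times at most $2Km$ factors $\sin((\omega-\zeta)/2)$. Since $|\cot(a+jb)|\le1/|\sin a|$, we have $|q_J'/q_J|\le2Km/w$ whenever $\operatorname{Re}\omega\in\mathcal I$. Also $q_J\ge1$ on the real line. Thus
$$|c_l(\omega-ju)|\le M:=\kappa^Ke^{3Km},\qquad\omega\in\mathcal I,\ 0\le u\le w .\tag{7}$$

Next, we bound the all-pass factor. The function $y_k-y_l$ is positive and monotone between the two points of $\Omega$ that enclose $\mathcal I$. Moreover, $|\tau'|$ is at least a constant times the distance to $\{0,\pi\}$. Hence $y_k-y_l\ge c_1|k-l|w^2$ on $\mathcal I$. The phase of $\Phi$ is analytic, with bounded third derivative, for $|\operatorname{Im}\omega|\le\frac12$. Its second-order Taylor term is real, so
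$$\operatorname{Im}\theta(\omega-ju)\le-u\theta'(\omega)+C|k-l|\ell u^3 .$$
Choose $c_0<1$ small enough, and put $u_0=c_0w$ and $\nu=c_0\ell w^2$. Provided that $\nu\ge1$,
$$|(\Theta_k/\Theta_l)(\omega-ju)|\le e^{-\nu u},\qquad\omega\in\mathcal I,\ 0\le u\le u_0 .\tag{8}$$

Now shorten $\mathcal I$ by $w$ at both ends. Let $\chi_{\mathcal I}$ be the indicator of the remainder, convolved with a Gaussian density of variance $u_0/\nu$. This function is entire, and for real $\omega$,
$$|\chi_{\mathcal I}(\omega-ju)|\le e^{\nu u/2}\chi_{\mathcal I}(\omega),\qquad0\le u\le u_0 .\tag{9}$$
Define $\chi=\chi_{\mathcal I}$ on each interval $\mathcal I$, and $\chi=0$ elsewhere. Put $\gamma=e^{-\nu u_0/2}$. Gaussian tail bounds give $\chi_{\mathcal I}\le\gamma$ at the endpoints of $\mathcal I$, and $1-\chi\le2\gamma$ at distance at least $4w$ from $\Omega$.

For $n\ge0$, move the integral of $\chi_{\mathcal I}F_le^{-jn\omega}$ over $\mathcal I$ to the other three sides of the rectangle of depth $u_0$ below $\mathcal I$. By (7)–(9), its modulus is at most
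$$M\gamma\Big(2\pi e^{-nu_0}+2\int_0^{u_0}e^{-nu}du\Big)\le\frac{CM\gamma}{w(n+1)} .$$
Therefore $\|(\chi F_l)^-\|_2\le C|\Omega|M\gamma/w$. Substituting in (6),
$$\rho_k(A)-\tfrac12\langle\log s_k\rangle\le C\Big(|\Omega|\,w\log\kappa+\kappa\gamma^2+\frac{K^{3/2}\kappa^{1/2}|\Omega|M\gamma}{w}\Big).$$

Let $P=K^2(m+1)(\log\kappa)/\epsilon$. Take $w=c_2/P$, with $c_2$ so small that the first term contributes at most $\epsilon/4$. Each of $K$, $\kappa$, $|\Omega|$, $M$, $1/w$ and $1/\epsilon$ is at most $e^{CP}$, while $\gamma=e^{-c_3\ell/P^3}$. If $\ell$ exceeds a sufficiently large constant times $P^4$, then $\nu\ge1$ and the other two terms contribute at most $\epsilon/4$. ∎

**Remark 1.** By (5), a single front end serves all inputs with given bounds on $m$ and $\kappa$, and all target rates. No finite $\ell$ serves all inputs. Indeed, for the input $X^k=\Phi^{-k\ell}W$ the filtered signals are identical, and the example of Section IV-C shows that the array then gains essentially nothing.

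## IV. Modulo ADCs without Analog Filtering

We return to the architecture of [1], with a common rate $R$. Proposition 2 suggests the invariant
$$\mu(S)=\max_{1\le d\le K}\ \sup_{B\in\mathcal B_d}\ -\frac1{2d}\big\langle\log\det(B^*S^{-1}B)\big\rangle .\tag{10}$$
It is finite by (3). Restricting $B$ to columns of the identity gives $\mu(S)\ge R_{\rm BT}$.

For a constant matrix $\Sigma\succ0$, let $\mu_0(\Sigma)$ be the same expression with $B$ restricted to constant integer matrices. Thus $\mu_0$ concerns one $K$-dimensional lattice, whereas $\mu$ accounts for error patterns of every length.

### A. Lattice Reduction for Stationary Processes

The following algorithm looks for integer combinations whose innovation is too large, and postpones them by one sample.

***Inputs:*** $S$ and a threshold $\lambda$.

***Output:*** A unimodular $A$ with $\mu_0(\Sigma_A)\le\lambda$.

***Algorithm:*** Start with $A=\mathbf I$. While $\mu_0(\Sigma_A)>\lambda$:

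1. Find an integer $K\times d$ matrix $B$ of rank $d$ with $-\frac12\log\det(B^{\mathsf T}\Sigma_A^{-1}B)>d\lambda$. Replace $B$ by a basis of all the integer points in its column span. This preserves the inequality.
2. Choose $Q\in GL_K(\mathbb Z)$ such that the last $d$ columns of $Q^{-1}$ are $B$.
3. Replace $A$ by $\mathrm{diag}(\mathbf I_{K-d},\,t\mathbf I_d)\,QA$.

**Theorem 2.** *For every integrable PSD $S\succeq\mathbf I$,*
$$\inf_{A\ \mathrm{unimodular}}\mu_0(\Sigma_A)=\mu(S).$$
*The algorithm terminates whenever $\lambda>\mu(S)$.*

Let $\Lambda=\mathcal Z^K$, written as row vectors. Identify $a\in\Lambda$ with the random variable $\sqrt{12}\,(a(t)\mathbf V)_0$, so that covariance defines an inner product on $\Lambda$. For a subgroup $M$ of finite rank, let $v(M)$ be the logarithm of its covolume, with $v(0)=0$. This function is submodular [15]:
$$v(M+M')+v(M\cap M')\le v(M)+v(M').\tag{11}$$

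For a finite interval $I$ of integers, let $\Lambda_I$ consist of the vectors that use only powers $t^i$ with $i\in I$. Put $\Lambda_n=\Lambda_{[0,n-1]}$, and
$$h=\tfrac12\langle\log\det S\rangle,\qquad\mathcal E_n=v(\Lambda_n)-nh .$$
By (1), $0\le\mathcal E_n=o(n)$.

The definition of $\mu$ involves only shift-invariant families of sequences. The next lemma shows that it controls arbitrary sublattices as well.

**Lemma 3.** *Let $\mu=\mu(S)$. Every subgroup $M\subseteq\Lambda_n$ satisfies*
$$v(\Lambda_n)-v(M)\le\mu\cdot(Kn-\operatorname{rank}M)+\mathcal E_n .$$

**Proof.** Let $f(M)=v(M)-\mu\operatorname{rank}M$, and let $F(n)$ be the minimum of $f$ over subgroups of $\Lambda_n$. The minimum exists because a lattice has finitely many sublattices of bounded covolume. The claim is that
$$F(n)\ge n(h-K\mu).$$
The function $f$ is submodular, by (11). Placing shifted minimizers side by side gives $F(in)\le iF(n)$ for every positive integer $i$. It therefore suffices to prove the claim up to an error $O(1)$ as $n\to\infty$.

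*The minimizers form a module.* By submodularity, the sum of two minimizers in $\Lambda_I$ is a minimizer. So there is a largest one, $M_I$. If $I\subseteq J$, then $f(M_I\cap M_J)\ge f(M_I)$, and hence $f(M_I+M_J)\le f(M_J)$. It follows that $M_I\subseteq M_J$. By stationarity, $M_{I+1}=tM_I$. Consequently
$$W=\bigcup_IM_I$$
is a $\mathcal Z$-submodule of $\Lambda$. Let $r$ be its rank over $\mathbb Q(t)$, and let $d=K-r$.

If $r=0$, then $F(n)=0$. The claim follows because $B=\mathbf I$ in (10) gives $\mu\ge h/K$. From now on assume $r\ge1$.

*The entropy of the module.* The kernel of a matrix over $\mathbb Z[t]$ is projective, since this ring has global dimension two. Every finitely generated projective $\mathbb Z[t]$-module is free [19]. Inverting $t$, we see that kernels of matrices over $\mathcal Z$ are free.

Let the $d$ columns of $B$ be a basis of $\{b\in\mathcal Z^K:\ Wb=0\}$. Let the $r$ rows of $H$ be a basis of $\{a\in\Lambda:\ aB=0\}$, which contains $W$. We claim that
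$$\tfrac12\langle\log\det(HSH^*)\rangle\ge h-d\mu .\tag{12}$$
For $d=0$ take $H=\mathbf I$, and there is nothing to prove.

For $d\ge1$, the maximal minors of $B$ have no common prime factor $\varpi$ in the unique factorization domain $\mathcal Z$. Otherwise there would be a vector $u\not\equiv0$ with $Bu\equiv0\pmod\varpi$. Then $Bu/\varpi$ would lie in the kernel without being a $\mathcal Z$-combination of the columns of $B$.

Since $HB=0$, the maximal minors of $H$ equal, up to signs, a common nonzero $q\in\mathbb Q(t)$ times the complementary minors of $B$. The latter are coprime, so $q\in\mathcal Z$. By Cauchy–Binet, $\det(HH^*)=|q|^2\det(B^*B)$. Jacobi's complementary minor identity, in an orthonormal basis adapted to $H$ and $B$, gives
$$\frac{\det(HSH^*)}{\det(HH^*)}=\det S\cdot\frac{\det(B^*S^{-1}B)}{\det(B^*B)}$$
for almost every $\omega$. Now (12) follows from (10) and $\langle\log|q|\rangle\ge0$.

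*Return to a finite window.* Write $M_n=M_{[0,n-1]}$. Some fixed $M_I$ contains $r$ vectors that are independent over $\mathbb Q(t)$. Their shifts show that $\operatorname{rank}M_n\ge rn-O(1)$.

Each $a\in M_n$ equals $uH$ for some $u\in\mathcal Z^r$. Let $H'$ be a nonsingular $r\times r$ submatrix of $H$, and let $a'$ consist of the corresponding entries of $a$. The identity $u\det H'=a'\operatorname{adj}H'$ shows that $u$ uses only powers in $[-n_1,n+n_1]$, for a constant $n_1$.

Let $L_n$ be the lattice of all $uH$ with $u$ so supported. It contains $M_n$ and has rank $rn+O(1)$. Its Gram matrix is block Toeplitz with symbol $HSH^*$. By (1) and (12),
$$v(L_n)\ge n(h-d\mu)-O(1).$$

We can extend $M_n$ to a full-rank sublattice of $L_n$ by adjoining $O(1)$ shifts of rows of $H$. These have bounded norms, so $v(L_n)\le v(M_n)+O(1)$. Therefore
$$F(n)=f(M_n)\ge n(h-d\mu)-\mu rn-O(1)=n(h-K\mu)-O(1).\qquad∎$$

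**Proof of Theorem 2.** *Termination.* Let $\lambda=\mu+\epsilon$ with $\epsilon>0$, and suppose that the algorithm makes $s\ge1$ passes. Let $P_i$ be the $\mathbb Z[t]$-span of the rows of $A$ after $i$ passes. It consists of the integer combinations of the present and past of the filtered process. In particular, $P_0=\mathbb Z[t]^K$.

In each pass, $tP_i\subseteq P_{i+1}$, and $P_i$ is the direct sum of $P_{i+1}$ and the integer span of the last $d$ rows of $QA$. The conditional covariance of those rows given $P_{i+1}$ is $(B^{\mathsf T}\Sigma_A^{-1}B)^{-1}$. Half of its log-determinant exceeds $d\lambda$.

Collect the $N\ge s$ rows removed in all the passes. They span a complement of $P_s$ in $P_0$. By the chain rule, half the log-determinant of their conditional covariance given $P_s$ exceeds $N\lambda$.

Since $t^sP_0\subseteq P_s$, we may truncate these rows modulo $t^s$ without changing that covariance. The truncated rows span a complement of $M=P_s\cap\Lambda_s$ in $\Lambda_s$. Conditioning only on $M$ cannot decrease their covariance. Together with Lemma 3, this gives
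$$N\lambda<v(\Lambda_s)-v(M)\le N\mu+\mathcal E_s .$$
Hence
$$s\epsilon<\mathcal E_s .\tag{13}$$
Since $\mathcal E_s=o(s)$, the algorithm terminates.

*The inequality $\mu(S)\le\mu_0(\Sigma_A)$.* The map $B\mapsto AB$ permutes $\mathcal B_d$, so $\mu(S)=\mu(ASA^*)$. Write $ASA^*=GG^*$ with $G$ outer. This PSD is bounded below by a positive multiple of $\mathbf I$, so $G^{-1}$ is bounded and analytic in the unit disc.

In (10) we may assume that $B$ is a polynomial in $t$ and that $B(0)$ has rank $d$. Indeed, if $B(0)$ has smaller rank, an operation in $GL_d(\mathbb Z)$ makes one column divisible by $t$, and we divide that column by $t$. This leaves the integrand unchanged. It also lowers the order at zero of every nonzero maximal minor, so it can happen only finitely often.

The function $\log\det\big((G^{-1}B)^*G^{-1}B\big)$ is subharmonic in the disc, being the logarithm of a sum of squared moduli of analytic minors. Thus
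$$\big\langle\log\det\big(B^*(ASA^*)^{-1}B\big)\big\rangle\ge\log\det\big(B(0)^{\mathsf T}\Sigma_A^{-1}B(0)\big)\ge-2d\,\mu_0(\Sigma_A).\qquad∎$$

**Remark 2.** If $\mathcal E=\sup_n\mathcal E_n$ is finite, (13) bounds both the number of passes and the degree of $A$ by $\mathcal E/\epsilon$. Each pass solves a lattice problem in dimension $K$, whatever the memory of the input. The computation is done once for each PSD.

### B. The Smallest Common Rate

**Theorem 3.** *Consider $K$ modulo ADCs with common rate $R$, for any input as in Section II.*

1. *If $R>\mu(S)+\frac12\log K+\delta$, the decoder of Section II-A, with suitable $A$, $p$ and $n_0$, satisfies (2) for every $T$.*
2. *If $R<\mu(S)-\frac12\log K-1.7$ and $n_0=o(T)$, the success probability of every decoder is exponentially small in $T$.*

**Proof.** The second part is Proposition 2.

For the first, Theorem 2 gives a unimodular $A$ with $\mu_0(\Sigma_A)<R-\frac12\log K-\delta$. Let the rows of $Q\in GL_K(\mathbb Z)$ be a Korkine–Zolotarev basis for the form $\Sigma_A$. By definition, $2^{\rho_k(QA)}$ is then the shortest nonzero length in the lattice obtained by projecting orthogonally to the first $k-1$ rows.

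That lattice has rank $d=K-k+1$. Its covolume is $\det(B^{\mathsf T}\Sigma_A^{-1}B)^{-1/2}$, where $B$ consists of the last $d$ columns of $Q^{-1}$. This is at most $2^{d\mu_0(\Sigma_A)}$. By Minkowski's theorem,
$$\rho_k(QA)\le\mu_0(\Sigma_A)+\tfrac12\log d<R-\delta .$$
Proposition 1 completes the proof. ∎

### C. Generic Gains

Suppose that sensor $k$ has a fixed gain $g_k\in[1,2]$, known to the decoder. Let $\mathsf G=\mathrm{diag}(g_k)$. The relevant PSD is now $S_g=\mathbf I+\mathsf GS_X\mathsf G/D$. Dividing the reconstruction by $g_k$ does not increase the distortion.

**Theorem 4.** *Let the numbers $1/g_k$ be iid uniform on $[\frac12,1]$. For every $S$ and $0<\eta<1$, with probability at least $1-\eta$,*
$$\mu(S_g)\le R_{\rm BT}+\log\frac{13K^{3/2}}{\eta},$$
*where $R_{\rm BT}$ is computed from $S$.*

**Proof.** Repeat the proof of Lemma 3 using only subgroups generated by sets of individual samples $t^ie_k$. This family is closed under sums, intersections and shifts. The module $W$ is now spanned by unit vectors, so $B$ can be taken to consist of columns of the identity. For this family, the lemma therefore holds with $R_{\rm BT}$ in place of $\mu$.

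Run the reduction algorithm with $\lambda=R_{\rm BT}+\log(13/12)$, testing only such matrices $B$ and using permutations for $Q$. The termination proof applies unchanged. After undoing the final permutation, we obtain a diagonal matrix $A$ of delays for which $\Sigma=\Sigma_A$ satisfies
$$\det\big((\Sigma^{-1})_I\big)^{-1/2}\le2^{\lambda|I|}\qquad\text{for all } I .\tag{14}$$
Now $S_g\preceq\mathsf GS\mathsf G$, the invariant $\mu$ is monotone in the PSD, and $A$ commutes with $\mathsf G$. By Theorem 2,
$$\mu(S_g)\le\mu_0(\mathsf G\Sigma\mathsf G).$$

It remains to count short vectors. The densities of the variables $b/g_k$, summed over all nonzero integers $b$, are bounded at each $y\ne0$ by
$$\sum_{|y|\le i\le2|y|}\frac2i\le3 .$$
By (14), the ellipsoid $\{y\in\mathbb R^I:\ y^{\mathsf T}(\Sigma^{-1})_Iy\le s^2\}$ has volume at most $(2s2^\lambda)^{|I|}$. Sum over the possible supports $I$. The expected number of nonzero $b\in\mathbb Z^K$ with $b^{\mathsf T}(\mathsf G\Sigma\mathsf G)^{-1}b\le s^2$ is at most
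$$(1+6s2^\lambda)^K-1 .$$
For $s=\eta2^{-\lambda}/(12K)$ this is at most $e^{\eta/2}-1\le\eta$.

If no such $b$ exists, Minkowski's theorem shows that every sublattice of rank $d$ has covolume at least $(s/\sqrt d)^d$ in this norm. Hence $\mu_0(\mathsf G\Sigma\mathsf G)\le\log(\sqrt K/s)$, which is the stated bound. ∎

To illustrate the results, let $X_n^k=W_{n-k}$, where $\{W_n\}$ is white with unit variance. Then
$$\beta(I)=\frac12\log\frac{1+K/D}{1+(K-|I|)/D},\qquad R_{\rm BT}=\frac1{2K}\log\Big(1+\frac KD\Big).$$

- For any gains in $[1,2]$, the sample $V_n^1$ is independent of the past and of the other current samples. Every nonsingular integer matrix has a row that involves it. The rate of [1, Prop. 5] is therefore at least $\frac12\log(1+1/D)$.
- With unit gains, $B=(t,t^2,\dots,t^K)^{\mathsf T}$ gives $\mu\ge\frac12\log(1/D+1/K)$. By Theorem 3, no decoder can do substantially better.
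- With most other gains, Theorems 3 and 4 give the rate $R_{\rm BT}+O(\log K)+\delta$.
- With unit gains and a sufficiently long all-pass front end, Theorem 1 gives the rate $R_{\rm BT}+\epsilon+\delta$.

## V. Conclusions and Outlook

We have shown that the integer-forcing loss of modulo ADC arrays can be removed. With sufficiently long all-pass front ends, delays and linear prediction approach the entire Berger–Tung region, apart from the overload backoff. Without analog filters, the invariant $\mu$ describes the limit of all decoders up to that backoff and a term depending only on $K$. A sample-by-sample decoder comes within the same margin of this limit.

Several questions remain. The exponent in (5) has not been optimized, and much shorter filters may suffice in practice. We do not know whether the $\frac12\log K$ terms in Theorem 3 can be replaced by constants when the decoder is unrestricted. Finally, our decoders know the spectrum. It would be useful to learn the delays or the unimodular filter from the folded samples, in the spirit of [7].

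## References

[1] O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, and G. W. Wornell, "A modulo-based architecture for analog-to-digital conversion," arXiv:1806.08968, 2018.

[2] T. Ericson and V. Ramamoorthy, "Modulo-PCM: A new source coding scheme," in *Proc. ICASSP*, 1979.

[3] O. Ordentlich and U. Erez, "Integer-forcing source coding," arXiv:1308.6552.

[4] E. Domanovitz and U. Erez, "Achievability performance bounds for integer-forcing source coding," arXiv:1712.05431.

[5] O. Ordentlich and U. Erez, "Precoded integer-forcing universally achieves the MIMO capacity to within a constant gap," arXiv:1301.6393.

[6] "Precoded modulo sampling," arXiv:2612.31731, 2026.

[7] A. Weiss, E. Huang, O. Ordentlich, and G. W. Wornell, "Blind modulo analog-to-digital conversion of vector processes," arXiv:2110.06183.

[8] O. Ordentlich, U. Erez, and B. Nazer, "Successive integer-forcing and its sum-rate optimality," in *Proc. Allerton Conf.*, 2013.

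[9] W. He and B. Nazer, "Integer-forcing source coding: Successive cancellation and source-channel duality," in *Proc. ISIT*, 2016.

[10] O. Ordentlich and U. Erez, "Cyclic-coded integer-forcing equalization," arXiv:1012.5553.

[11] R. Schlagenhaufer, B. R. Petersen, and A. B. Sesay, "Delayed-decision-feedback equalization for multiuser systems," in *Proc. Wireless 99*, 1999.

[12] G. J. Foschini, "Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas," *Bell Labs Tech. J.*, vol. 1, 1996.

[13] B. Rimoldi, "Generalized time sharing: A low-complexity capacity-achieving multiple-access technique," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[14] J. Cao and E. M. Yeh, "Asymptotically optimal multiple-access communication via distributed rate splitting," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[15] D. R. Grayson, "Reduction theory using semistability," *Comment. Math. Helv.*, vol. 59, 1984.

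[16] S. G. Langton, "Valuative criteria for families of vector bundles on algebraic varieties," *Ann. of Math.*, vol. 101, 1975.

[17] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[18] G. C. Shephard, "Combinatorial properties of associated zonotopes," *Canad. J. Math.*, vol. 26, 1974.

[19] C. S. Seshadri, "Triviality of vector bundles over the affine space $K^2$," *Proc. Natl. Acad. Sci. USA*, vol. 44, 1958.
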